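# Constant-Factor Convex Relaxations for Robust TDOA-Based Localization under NLOS Conditions

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how tight a convex relaxation can be for robust least squares (RLS) localization from time-difference-of-arrival (TDOA) measurements with bounded non-line-of-sight (NLOS) errors. Wang, So and Li proved that their refined semidefinite relaxation (SDR) is at least as tight as their second-order cone relaxation. We show that both can miss the optimal value by an arbitrarily large factor, even for exact measurements in the plane. Assuming only that some NLOS error bound is positive, we then construct, for each fixed $\epsilon>0$, a second-order cone relaxation of polynomial size that is within a factor $1+\sqrt{2/\pi}+\epsilon$ of the optimal value in every dimension. In fixed dimension the factor improves to $1+\epsilon$, with size polynomial in $1/\epsilon$. Adding our constraints to the refined SDR gives a relaxation that is at least as tight on every instance and inherits these guarantees. Finally, if the Exponential Time Hypothesis holds and the dimension is part of the input, no bound computable in deterministic polynomial time achieves a constant smaller than $1+\sqrt{2/\pi}$. The guarantees concern the objective value, and the polynomials involved have high degree.**

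***Index Terms*—Robust Localization, Time-Difference of Arrival (TDOA), Non-Line of Sight (NLOS), Convex Relaxation, Approximation Ratio**

## I. Introduction

Many positioning systems locate an emitter from the differences between the times at which its signal reaches several sensors [2]. Such TDOA systems need no synchronization with the emitter. Their accuracy suffers, however, when direct paths are blocked, and the resulting NLOS errors are hard to model statistically [3].

Wang, So and Li [1] proposed to use only upper bounds on these errors and to minimize the worst-case sum of squared residuals. They replaced this RLS problem by an auxiliary problem with a majorizing objective, and relaxed the latter in two ways. Their main theorem says that the refined SDR is at least as tight as the second-order cone relaxation (SOCR). Later work exploits path status information [4], estimates the NLOS error at the reference sensor jointly with the source [5], or returns to a time-of-arrival model with an $\ell_1$ loss [6]. For range measurements with bounded errors, convex programs can enclose all consistent source positions [8], [9]. Global solutions are available for a different, non-robust least squares criterion [7].

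The theorem of [1] compares two relaxations with each other. It does not say how far either is from the problem being relaxed, and we know of no later work that bounds this ratio. In this paper we bound it for a new relaxation and show that the bound is the best possible under a standard complexity assumption. Put
$$\kappa=1+\sqrt{2/\pi}\approx1.798 .$$
We first show that the refined SDR has no finite ratio (Example 1). Next, provided that some NLOS bound is positive, we give a relaxation of polynomial size with ratio $\kappa+\epsilon$ in all dimensions, and ratio $1+\epsilon$ in any fixed dimension (Theorem 1). A rounding procedure returns a location estimate that attains the ratio in expectation. The construction applies to the RLS problem itself as well as to the auxiliary problem. We then prove that, under the Exponential Time Hypothesis (ETH) [23], the constant $\kappa$ cannot be lowered in polynomial time when the dimension is allowed to grow (Theorem 2). Our programs are much larger than those of [1], and we report no simulations.

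Several of our tools are classical. Squared range-difference equations are linear in the source position and the reference range [7], [10]. We also use the perceptron argument [11], simultaneous diagonalization for one quadratic constraint [13], branching on a few eigendirections [12], and the convex hull formulation of a disjunction [14]. Gaussian moments govern the approximation thresholds of other problems too [15].

The lower bound starts from a theorem of Harrow and Montanaro [16]. Barak *et al.* [17] first carried that theorem over to the $2\to4$ norm, and Bhattiprolu [18] has recently proved large-factor hardness for the related $\ell_1\to\ell_2$ distortion of a subspace. To obtain $\kappa$ we must locate both ends of such a gap. We do so with a contraction estimate of the kind used by Nualart and Peccati [19].

Section II states the problem, and Section III constructs the relaxation. Section IV analyzes its validity, tightness and size, and proves the lower bound. Section V concludes, and two longer proofs appear in the appendices.

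Throughout, $\|\cdot\|$ is the Euclidean norm (the Frobenius norm for tensors), and $\|W\|_{L^p}=(\mathbb E|W|^p)^{1/p}$. Constants in $O(\cdot)$ are absolute unless a subscript shows their dependence.

## II. Problem Formulation

Sensors are located at $s_0,\dots,s_N\in\mathbb R^d$, and we translate so that $s_0=0$. Write $r_i(x)=\|x-s_i\|$. A source at $x$ produces the measurements
$$d_i=r_i(x)-r_0(x)+n_i+e_i,\qquad |e_i|\le\rho_i,\quad i=1,\dots,N,$$
where $n_i$ is noise and $e_i$ is the NLOS error. For $w\in\mathbb R$ and $t,\rho\ge0$, define
$$T^{\rm R}(w,t,\rho)=\max_{|e|\le\rho}|(w+e)^2-t^2|,\qquad T^{\rm A}(w,t,\rho)=|w^2-t^2|+2\rho|w|+\rho^2 .$$
Let $T$ be either function, and consider
$$v^*=\min_{x\in\mathbb R^d}F(x),\qquad F(x)=\sum_{i=1}^NT_i(x)^2,\qquad T_i(x)=T\big(r_i(x)-d_i,\,r_0(x),\,\rho_i\big).\tag{1}$$
After the range variables are eliminated, the RLS problem [1, (7)] is (1) with $T=T^{\rm R}$, and the auxiliary problem [1, (13)] is (1) with $T=T^{\rm A}$. Our arguments cover both.

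To recall the refined SDR, regard $y=(x,r_1,\dots,r_N)$ as a vector of free variables and put $\varphi_i=\|s_i\|^2-2s_i^Tx+d_i^2-2d_ir_i$. For a quadratic polynomial $p(y)$, let $\langle p\rangle$ be the result of replacing $yy^T$ by a matrix variable $Y$. The refined SDR [1, (21)] is
$$\begin{aligned}\min\ \sum_i\tau_i\quad\text{s.t.}\quad&\big\langle(\pm\varphi_i\pm2\rho_i(d_i-r_i)+\rho_i^2)^2\big\rangle\le\tau_i,\\&\big\langle\|x-s_i\|^2-r_i^2\big\rangle=0,\quad\|x-s_i\|\le r_i,\quad Y\succeq yy^T,\end{aligned}\tag{2}$$
where $i=1,\dots,N$ and all four sign patterns occur. For the auxiliary problem, [1, Theorem 1] gives
$$v_{\rm SOCR}\le v_{\rm SDR}\le v^*.\tag{3}$$

Our only assumption on the data is that $\max_i\rho_i>0$. Since $F$ is homogeneous under a change of length unit, we normalize $\max_i\rho_i=1$. In this unit, let $\Lambda=\max\{2,\|s_i\|,|d_i|:1\le i\le N\}$.

## III. Convex Approximations of the RLS Problem

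We shall cover the graph of $F$ by polynomially many convex sets, called *pieces*, and minimize over their convex hull. Fix $\epsilon\in(0,1)$, and set $\theta=\epsilon/C$ and $\eta=\theta^2$, where $C$ is a sufficiently large absolute constant. We begin with three properties of the residual.

*Proposition 1:* Let $\alpha=\big||w|-t\big|+\rho$ and $\beta=|w|+t+\rho$. For both choices of $T$:

(i) $\alpha\beta/9\le T(w,t,\rho)\le2\alpha\beta$;

(ii) $|T(w',t',\rho)-T(w,t,\rho)|\le2\beta\Delta+2\Delta^2$ whenever $|w'-w|,|t'-t|\le\Delta$;

(iii) $\big|T(w,t,\rho)-|w^2-t^2|-2\rho|w|\big|\le\rho^2$.

*Proof:* The triangle inequality gives $T^{\rm R}\le T^{\rm A}\le2\alpha\beta$. Taking $e=\pm\rho$ then gives (iii), and expanding the squares gives (ii). It remains to bound $T^{\rm R}$ from below.

If $|w|\ge t$, then $T^{\rm R}\ge(|w|+\rho)^2-t^2=\alpha\beta$. Otherwise $\alpha\beta\le(t+\rho)^2$, and there are three cases.

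- If $\rho\le|w|$, then $T^{\rm R}\ge t^2-(|w|-\rho)^2\ge\alpha t\ge\alpha\beta/3$.
- If $|w|<\rho\le2t$, then $T^{\rm R}\ge t^2\ge\alpha\beta/9$.
- If $\rho>2t$, then $T^{\rm R}\ge\rho^2-t^2\ge\alpha\beta/3$. ∎

Applying (i) to an index with $\rho_i=1$, we get
$$F(x)\ge(1+\|x\|)^2/81.\tag{4}$$
In particular, the minimum in (1) is attained. Let $U=\min_{0\le j\le N}F(s_j)$, so that $U=O(N\Lambda^4)$. Call $x$ *relevant* if $F(x)<(1-\theta)^2U$.

Put $D_0=\theta/(108\Lambda\sqrt N)$. If $\|x-s_j\|\le D_0$, then (ii), with $\beta\le5\Lambda$, and (4) give
$$\big|\sqrt{F(x)}-\sqrt{F(s_j)}\big|\le12\Lambda\sqrt N D_0=\theta/9\le\theta\sqrt{F(s_j)},$$
so $x$ is not relevant. Hence every relevant $x$ satisfies
$$D_0<\min_jr_j(x)\le9\sqrt U.\tag{5}$$

The next step is to guess all the ranges approximately. A *profile* is a triple $(j,D,\bar r)$, with $0\le j\le N$, $D>0$ and $\bar r=(\bar r_0,\dots,\bar r_N)$, such that
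$$\bar r_j\le3D,\qquad\bar r_i\ge D/2,\qquad\|s_i-s_j\|\le4\bar r_i\quad\text{for all }i.\tag{6}$$
It *fits* $x$ if $r_j(x)\le2D$ and $|r_i(x)-\bar r_i|\le\eta D$ for all $i$. Let $L=\log(N\Lambda/\epsilon)$.

*Proposition 2:* One can list $L(2N+1)^{O(\theta^{-4})}$ profiles such that every relevant point is fitted by one of them. One can also do so with $O_d(NL\theta^{-2d-2})$ profiles.

*Proof:* Let $x$ be relevant and let $s_j$ be a nearest sensor. By (5), one of $O(L)$ numbers $D=2^aD_0$, with $a$ a nonnegative integer, satisfies $D\le r_j(x)<2D$. Put $\eta'=\eta/6$, and let $u_i$ be the unit vector along $s_i-s_j$ (zero if $s_i=s_j$). We seek $p$ with
$$|u_i^T(x-s_j-p)|\le\eta'D\quad\text{for all }i.\tag{7}$$

Start with $p=0$. While (7) fails for some $i$, add $\pm\eta'Du_i$ to $p$, using the sign of the violated inner product. Each step lowers $\|x-s_j-p\|^2$ by more than $(\eta'D)^2$, so there are at most $4/\eta'^2$ steps. Thus $p$ lies in a list of $(2N+1)^{O(\theta^{-4})}$ vectors determined by $j$ and $D$. Alternatively, some point of the grid of mesh $\eta'D/\sqrt d$ in $[-2D,2D]^d$ satisfies (7).

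Round $r_j=r_j(x)$ down to a multiple $\hat r$ of $\eta'D$, and set
$$\bar r_i^2=\hat r^2-2(s_i-s_j)^Tp+\|s_i-s_j\|^2 .$$
The same formula with $(r_j,x-s_j)$ in place of $(\hat r,p)$ gives $r_i^2$. Since $r_j\le r_i$ and $\|s_i-s_j\|\le2r_i$, we obtain $|\bar r_i^2-r_i^2|\le6\eta'Dr_i$. Hence $\bar r_i^2>0$ and $|\bar r_i-r_i|\le\eta D$, and (6) follows. Enumerate all $(j,D,p,\hat r)$ and keep those that define a profile. ∎

Fix a profile. For $z=(x,t)\in\mathbb R^{d+1}$, define the affine functions
$$f_i(z)=\frac{2\bar r_0t-\bar r_0^2-2s_i^Tx+\|s_i\|^2-\bar r_i^2}{D\bar r_i},\quad 0\le i\le N,\qquad\Phi(z)=\Big(\frac{x-s_j}{D},\,f_j(z)\Big).$$
The map $\Phi$ is bijective, and $f_0(z)=2(t-\bar r_0)/D$. Up to an additive constant, $f_i$ equals $(\bar r_j/\bar r_i)f_j-2(s_i-s_j)^Tx/(D\bar r_i)$. By (6) and the Cauchy–Schwarz inequality,
$$|f_i(z)-f_i(z')|\le10\,\|\Phi(z)-\Phi(z')\|.\tag{8}$$
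If $t=\|x\|$, then $r_i^2-\bar r_i^2=D\bar r_if_i+D^2f_0^2/4$. Consequently,
$$\nu_i(x):=|r_i(x)-\bar r_i|/D\le|f_i(z)|+f_0(z)^2/2.\tag{9}$$
If, in addition, the profile fits $x$, the same identity gives $|f_i(z)|\le3\eta$ for all $i$, and so $\|\Phi(z)\|^2\le5$.

We now approximate each residual by a function of the form
$$m_i(z)=|\ell_i(z)|+c_i,$$
with $\ell_i$ affine and $c_i\ge0$. For $1\le i\le N$, let $\bar w_i=\bar r_i-d_i$ and $\bar\alpha_i=\big||\bar w_i|-\bar r_0\big|+\rho_i$. If $\bar\alpha_i>\theta D$, put $\ell_i=0$ and $c_i=T(\bar w_i,\bar r_0,\rho_i)$. Otherwise, let $\chi_i$ be the sign of $\bar w_i$ and put
$$\ell_i(z)=\frac{\bar r_0}{\bar r_i}\big(\|s_i\|^2-2s_i^Tx-d_i^2-2\chi_id_it\big),\qquad c_i=2\rho_i\bar r_0 .$$

*Proposition 3:* There is an absolute constant $C_0$ such that, if $z=(x,\|x\|)$ and $|r_0(x)-\bar r_0|\le3\eta D$, then
$$|T_i(x)-m_i(z)|\le C_0\big(\theta+\nu_i(x)^2/\theta^3\big)\,m_i(z)\quad\text{for }i=1,\dots,N.$$

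The proof is in Appendix A. It matters that the error is relative and that $\nu_i(x)$ is unrestricted.

Next, let $V$ range over the numbers $2^a/81\le U$, with $a$ a nonnegative integer. This is our guess for the size of $F$. Define
$$G(z)=\sum_i\ell_i(z)^2+\theta V\|\Phi(z)\|^2,\qquad P(z)=\sum_i\big(2c_i|\ell_i(z)|+c_i^2\big).$$
Then $G+P=\sum_im_i^2+\theta V\|\Phi\|^2$. By Proposition 3, there is an absolute constant $C_1$ such that
$$G(z)+P(z)\le(1+C_1\theta)F(x)\tag{10}$$
whenever the profile fits $x$, $z=(x,\|x\|)$ and $V\le F(x)$.

It remains to relax the constraint $t=\|x\|$. Let $q(z)=\|x\|^2-t^2=z^TQz$, and let $H\succ0$ be the matrix of the quadratic part of $G$. Choose an $H$-orthonormal basis $v_1,\dots,v_{d+1}$ that diagonalizes $Q$, and put $\lambda_a=v_a^TQv_a$. By Sylvester's law of inertia, we may order it so that
$$\lambda_1\ge\dots\ge\lambda_d>0>\lambda_{d+1}.$$
Let $\xi$ be the coordinate vector of $z$ in this basis, with the origin at the minimizer of $G$. Then $G(z)=\min G+\|\xi\|^2$.

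The construction has two versions:

- *General version:* $k=\min\{d,\lceil\theta^{-5}\rceil\}$, with the first list of Proposition 2.
- *Fixed-dimension version:* $k=d$, with the second list.

Put $\xi'=(\xi_1,\dots,\xi_k)$, $\bar\lambda=\max\{\lambda_{k+1},0\}$ and $\delta=\theta^3\sqrt V$. Let $\zeta$ range over the grid of mesh $\delta/\sqrt k$ in $[-\sqrt{3V},\sqrt{3V}]^k$.

For each profile, $V$ and $\zeta$, the corresponding piece consists of all $(x,\omega)$ for which there are $t,u\in\mathbb R$ such that, with $z=(x,t)$,
$$\|x\|\le t,\qquad|f_i(z)|\le3\eta\quad(0\le i\le N),\tag{11a}$$
$$G(z)\le u,\qquad u+P(z)\le(1+C_1\theta)\omega,\qquad V\le\omega\le2V,\tag{11b}$$
$$q(z)+\lambda_1\big(\delta^2-\|\xi'-\zeta\|^2\big)+\bar\lambda\big(u-G(z)\big)\ge0.\tag{11c}$$
The quadratic part of (11c) is diagonal in $\xi$. Its entries are $\lambda_a-\lambda_1-\bar\lambda$ for $a\le k$ and $\lambda_a-\bar\lambda$ for $a>k$, all of which are nonpositive. Hence (11) is a system of second-order cone constraints. We add one *trivial piece*, given by $\omega\ge(1-\theta)^2U$ and $\omega\ge\|x\|^2/81$.

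Finally, we combine the pieces as in [14]. Give each piece its own copy of the variables and a weight, with the weights nonnegative and summing to one. Multiply the constant terms of its conic constraints by its weight. Let $\mathcal K$ be the set of resulting sums of the copies of $(x,\omega)$. Our relaxation is the second-order cone program
$$v_\epsilon=\min\{\omega:(x,\omega)\in\mathcal K\}.\tag{12}$$
The set $\mathcal K$ contains every piece. A copy with positive weight is that weight times a point of its piece, and a copy with zero weight has $\omega\ge0$. Therefore $v_\epsilon$ is the least value of $\omega$ on any single piece.

For the auxiliary problem we also consider the *strengthened SDR*
$$v_\epsilon^+=\min\Big\{\omega:\ (Y,y,\tau)\text{ is feasible for (2)},\ \sum_i\tau_i\le\omega,\ (x,\omega)\in\mathcal K\Big\}.\tag{13}$$

## IV. Analysis of the Convex Approximations

### A. Validity Analysis

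We first check that no location has been cut off.

*Proposition 4:* For every $x\in\mathbb R^d$, the point $(x,F(x))$ lies in some piece.

*Proof:* If $x$ is not relevant, then (4) places this point in the trivial piece. Otherwise, choose a profile that fits $x$ and a value $V$ with $V\le F(x)<2V$. Set $t=\|x\|$, $u=G(z)$ and $\omega=F(x)$. Constraint (11a) holds by the remark after (9), and (11b) holds by (10). Moreover, $\|\xi'\|^2\le G(z)\le3V$, so some grid point $\zeta$ is within $\delta$ of $\xi'$. Since $q(z)=0$, constraint (11c) holds as well. ∎

### B. Relative Tightness Analysis

The chain (3) suggests the following question.

**Question (Q):** Is there a relaxation of polynomial size, at least as tight as the refined SDR, whose value is always within a constant factor of $v^*$? If so, how small can the factor be?

The refined SDR itself has no such factor. In the following example we do not normalize the NLOS bounds.

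*Example 1:* Let $d=2$, $N\ge3$, $R\ge2$, and $\rho_i=\rho\in(0,1]$ for all $i$. Choose distinct $a_i\in(0,1/2)$, and put
$$b_i=\sqrt{1-a_i^2},\qquad g_i=(1-a_i/R,\ b_i),\qquad d_i=\frac{2a_i}{\|g_i\|^2-1},\qquad s_i=d_ig_i .$$
Here $\|g_i\|>1$, so $0<d_i<\|s_i\|$. With $\psi_i(x)=a_i-g_i^Tx$, we have
$$r_i(x)^2=r_0(x)^2+d_i^2+2d_i\psi_i(x).$$
Thus $r_i-r_0=d_i$ exactly when $\psi_i(x)=r_0$. This holds for all $i$ at $x^*=(-R,0)$, so the $d_i$ are exact measurements of $x^*$.

The vectors $(g_i,1)$ span $\mathbb R^3$, because the points $(a_i,b_i)$ are distinct points of a circle. Hence the equations $\psi_i(x)=r_0$ have no other solution. Also $r_i+r_0\ge\|s_i\|>d_i$. It follows that $x^*$ is the only zero of
$$F_0=\sum_i\big((r_i-d_i)^2-r_0^2\big)^2.$$

For $\|x\|\ge R/2$, Proposition 1(i) gives $F(x)\ge N\rho^2R^2/324$. On the disc $\|x\|\le R/2$, we have $F\ge F_0$, and $F_0$ has a positive minimum there that does not depend on $\rho$. So $v^*\ge N\rho^2R^2/324$ for all small $\rho$.

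Now let $\tilde x=(0,\pm1)$ with equal probabilities, and let $\tilde r_i=d_i+\psi_i(\tilde x)$. Take $y$ and $Y$ to be the first and second moments of $(\tilde x,\tilde r)$. At both outcomes, $\varphi_i=2d_i(\psi_i+d_i-\tilde r_i)=0$. Since $\mathbb E\psi_i=a_i$ and $\mathbb E\psi_i^2=1$,
$$\mathbb E\tilde r_i^2=\|s_i\|^2+1=\mathbb E\|\tilde x-s_i\|^2,\qquad\mathbb E\tilde r_i=d_i+a_i\ge\|s_i\|.$$
Thus (2) is feasible with $\tau_i=(2\rho+\rho^2)^2$. For small $\rho$ we conclude that
$$v^*\ge\frac{R^2}{2916}\,v_{\rm SDR}.$$
As $R$ is arbitrary, the ratio is unbounded. By (3), so is that of the SOCR.

The location estimate fails too. Any optimal solution of (2) has an index $i$ with
$$(2\rho|d_i-r_i|+\rho^2)^2\le\tau_i\le(2\rho+\rho^2)^2.$$
For this index, $\|x-s_i\|\le r_i\le d_i+1$. Hence $\|x-x^*\|\ge R-1$, however small $\rho$ is. ∎

By contrast, every point of every piece can be rounded with bounded loss.

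*Proposition 5:* From any feasible solution of (11), one can generate a random $\hat x\in\mathbb R^d$ with
$$\mathbb EF(\hat x)\le(\kappa+O(\theta))\,\omega .$$
If $k=d$, then $\hat x$ is deterministic and $F(\hat x)\le(1+O(\theta))\,\omega$.

*Proof:* Put $\sigma^2=u-G(z)$. By (11),
$$0\le\sigma^2\le3V,\qquad-\lambda_1\delta^2-\bar\lambda\sigma^2\le q(z)\le0 .$$
By (8) and the definition of $H$, every vector $v$ satisfies
$$\sum_i(\nabla\ell_i^Tv)^2\le v^THv,\qquad|\nabla f_i^Tv|\le10\Big(\frac{v^THv}{\theta V}\Big)^{1/2}.\tag{14}$$

*Step 1: A short deterministic move.* Choose the sign of $v_1$ so that $v_1^TQz\ge0$. Then $q(z+bv_1)\ge q(z)+\lambda_1b^2$ for $b\ge0$. Let $b\in[0,\delta]$ be the least value for which $z'=z+bv_1$ satisfies $q(z')\ge-\bar\lambda\sigma^2$. Then
$$-\bar\lambda\sigma^2\le q(z')\le0.\tag{15}$$
By (14), $|f_i(z')|\le3\eta+10\theta^{5/2}\le4\eta$ for all $i$. In particular, the last coordinate $t'$ of $z'$ is within $2\eta D$ of $\bar r_0$ and is positive.

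Write $m_i'=m_i(z')$. The triangle inequality, (14) and (11b) give
$$\Big(\sum_im_i'^2+\sigma^2\Big)^{1/2}\le\big(u+P(z)\big)^{1/2}+\delta\le(1+O(\theta))\sqrt\omega.\tag{16}$$

If $k=d$, then $\bar\lambda=0$, so $z'=(\hat x,\|\hat x\|)$ for some $\hat x$. By (9), $\nu_i(\hat x)\le5\eta$. Proposition 3 and (16) now prove the claim. From here on, assume $k=\lceil\theta^{-5}\rceil<d$.

*Step 2: A random move onto the cone.* Let $E$ be the space of vectors $h\in\operatorname{span}(v_1,\dots,v_k)$ that have last coordinate zero and satisfy $h^TQz'=0$. Its dimension $n$ is at least $k-2$. Draw $h$ uniformly from the sphere of radius $\sigma$ in $E$, with respect to the inner product $H$. Then
$$q(z'+bh)=q(z')+b^2h^TQh,\qquad h^TQh\ge\bar\lambda\sigma^2 .$$
By (15), there is $b=b(h)\in[0,1]$ for which $\hat z=z'+bh$ satisfies $q(\hat z)=0$. Its last coordinate is still $t'>0$. So $\hat z=(\hat x,\|\hat x\|)$, and Proposition 3 applies to $\hat x$ for every outcome of $h$.

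*Step 3: The expected cost of the model.* A linear function of $h$ is distributed as a multiple of one coordinate $X$ of a uniform unit vector in $\mathbb R^n$. We use the standard facts
$$\mathbb EX^2=\frac1n,\qquad\mathbb EX^4\le\frac3{n^2},\qquad\mathbb EX^8\le\frac{105}{n^4},\qquad\mathbb E|X|\le\sqrt{\frac2{\pi(n-1)}}.\tag{17}$$
Let $\sigma_i=\|\nabla\ell_i^Th\|_{L^2}$ and $M_i=m_i'+|\nabla\ell_i^Th|$. Then $m_i(\hat z)\le M_i$, and $\sum_i\sigma_i^2\le\sigma^2$ by (14). With $\gamma_n=\sqrt{2n/(\pi(n-1))}$, (17) gives
$$\mathbb EM_i^2\le m_i'^2+\sigma_i^2+2\gamma_nm_i'\sigma_i\le(1+\gamma_n)(m_i'^2+\sigma_i^2).$$
Summing and using (16), we obtain
$$\sum_i\mathbb EM_i^2\le(\kappa+O(\theta))\,\omega.\tag{18}$$

*Step 4: The error of the model.* Since $f_0(\hat z)=f_0(z')$, (9) gives $\nu_i(\hat x)\le5\eta+|\nabla f_i^Th|$. By (14), (17) and $\sigma^2\le3V$,
$$\|\nabla f_i^Th\|_{L^8}=O\big((\theta n)^{-1/2}\big)=O(\theta^2).$$
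Hence the random variable $\varepsilon_i=C_0(\theta+\nu_i(\hat x)^2/\theta^3)$ satisfies $\|\varepsilon_i\|_{L^4}=O(\theta)$. Also,
$$\|M_i\|_{L^4}\le m_i'+3^{1/4}\sigma_i\le3\|M_i\|_{L^2}.$$
Proposition 3 gives $T_i(\hat x)\le(1+\varepsilon_i)M_i$. By Hölder's inequality,
$$\|T_i(\hat x)\|_{L^2}\le\|M_i\|_{L^2}+\|\varepsilon_i\|_{L^4}\|M_i\|_{L^4}\le(1+O(\theta))\|M_i\|_{L^2}.$$
Squaring, summing and applying (18) completes the proof. ∎

We can now answer the first part of (Q).

*Theorem 1:* Suppose that $\max_i\rho_i>0$, and let $\epsilon\in(0,1)$. Parts (a) and (b) hold for both the RLS problem and the auxiliary problem.

(a) The general version of (12) has $L^2(2N/\epsilon)^{O(\epsilon^{-5})}$ pieces. In every dimension,
$$v_\epsilon\le v^*\le(\kappa+\epsilon)\,v_\epsilon,$$
and rounding yields $\hat x$ with $\mathbb EF(\hat x)\le(\kappa+\epsilon)v_\epsilon$.

(b) The fixed-dimension version has $O_d(NL^2\epsilon^{-5d-2})$ pieces. It satisfies
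$$v_\epsilon\le v^*\le F(\hat x)\le(1+\epsilon)\,v_\epsilon$$
for a deterministic $\hat x$.

(c) For the auxiliary problem, every feasible solution of (13) yields a feasible solution of the refined SDR with no larger objective value, and
$$v_{\rm SOCR}\le v_{\rm SDR}\le v_\epsilon^+\le v^*\le(\kappa+\epsilon)\,v_\epsilon^+ .$$
In the fixed-dimension version, $\kappa$ can be replaced by $1$.

*Proof:* Proposition 4 gives $v_\epsilon\le v^*$. Take a point with $\omega=v_\epsilon$ in a single piece. If the piece is trivial, return the best sensor location, whose cost is $U\le v_\epsilon/(1-\theta)^2$. Otherwise, apply Proposition 5. Since $F(\hat x)\ge v^*$, the inequalities in (a) and (b) follow when $C$ is large enough. The pieces are counted in Section IV-C.

For (c), the first claim and the bound $v_\epsilon^+\ge\max\{v_{\rm SDR},v_\epsilon\}$ hold by construction. Given any $x$, take $y=(x,r_1(x),\dots,r_N(x))$, $Y=yy^T$, $\tau_i=T_i(x)^2$ and $\omega=F(x)$. This point is feasible for (13) by Proposition 4, so $v_\epsilon^+\le v^*$. The rest follows from (3), (a) and (b). ∎

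To illustrate, return to Example 1 with $N$ and $R$ fixed, and let $\rho\to0$. The estimate in (b) satisfies $F(\hat x)\le2F(x^*)=O(\rho^2)$. Since $T_i\ge\rho r_0/9$, it stays bounded, and each of its limit points is a zero of $F_0$. Thus $\hat x\to x^*$, whereas the error of the refined SDR remains at least $R-1$.

### C. Complexity Analysis

There are $O(L)$ values of $V$, and at most $(2\sqrt{3k}\,\theta^{-3}+1)^k$ values of $\zeta$ for each profile and $V$. Multiplying by the list sizes in Proposition 2 gives the counts in Theorem 1.

Each piece has $O(N+d)$ variables, $O(N)$ linear constraints, and at most three second-order cones of dimension $O(d)$. For rational data, $L$ is bounded by a polynomial in the input length and $\log(1/\epsilon)$. Thus (12) and (13) have polynomial size for fixed $\epsilon$. In the fixed-dimension version, their size is also polynomial in $1/\epsilon$.

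As in [1], we count operations on real numbers. Forming the pieces requires arithmetic, comparisons, square roots, and one symmetric eigendecomposition for each profile and $V$. The pieces of (12) can be solved independently.

Exact solutions are not needed. The coefficients and variables in (11), as well as $1/(\lambda_1\delta^2)$, are bounded by a polynomial in $N$, $d$, $\Lambda$ and $1/\epsilon$. Suppose that a point violates (11) by a sufficiently small inverse-polynomial amount. After $t$ and $u$ are increased slightly, it satisfies (11) with $3\eta$, $\delta$ and $C_1$ replaced by $4\eta$, $2\delta$ and $C_1+1$. This changes only the absolute constants in Proposition 5.

### D. Hardness Analysis

We turn to the second part of (Q). The ETH asserts that 3-SAT has no subexponential-time deterministic algorithm [23]. For a Hermitian matrix $0\preceq M\preceq I$ on $\mathbb C^n\otimes\mathbb C^n$, let
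$$h_{\rm Sep}(M)=\max_{\|a\|=\|b\|=1}(a\otimes b)^*M(a\otimes b).$$
We use the following theorem of Harrow and Montanaro [16], which builds on [24]. See [20, Section 1] for this formulation with $\gamma=1/2$. Lemmas 6 and 7 of [16] reduce the soundness to any constant while preserving perfect completeness.

*Fact 1:* Assume the ETH, and fix $\gamma\in(0,1)$. No deterministic polynomial-time algorithm distinguishes $h_{\rm Sep}(M)=1$ from $h_{\rm Sep}(M)\le\gamma$.

Appendix B converts this into a gap for a problem on the sphere.

*Proposition 6:* For every $\delta\in(0,1/10)$, there are $\gamma>0$ and a deterministic polynomial-time map with the following property. It takes $M$ to rational vectors $a_i$ and rationals $c_i\ge0$, not all zero, for $i=1,\dots,N_0$. The value
$$\Psi^*=\min_{\|u\|=1}\sum_{i=1}^{N_0}\big(|a_i^Tu|+c_i\big)^2$$
is at most $2+3\delta$ if $h_{\rm Sep}(M)=1$, and at least $2\kappa-3\delta$ if $h_{\rm Sep}(M)\le\gamma$.

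*Theorem 2:* Assume the ETH, and fix $\epsilon>0$. Consider rational instances of (1) with $\max_i\rho_i>0$ and with $d$ part of the input. For either choice of $T$, no deterministic polynomial-time algorithm always returns a number $v$ with $v\le v^*\le(\kappa-\epsilon)v$.

*Proof:* Take the data of Proposition 6. Put $\Gamma=\max_i\{1,\|a_i\|,c_i\}$, and let $\mu>0$ be a small rational. Write points as $x=(x_0,u)$ with $x_0\in\mathbb R$. In addition to $s_0=0$, use the sensors
$$s_i=(0,\mu a_i),\quad d_i=0,\quad\rho_i=\mu c_i\qquad(1\le i\le N_0),$$
$$s_\pm=(\pm3/4,0),\quad d_\pm=1/4,\quad\rho_\pm=0 .$$
The last two residuals vanish on the sphere $\Sigma=\{(0,u):\|u\|=1\}$.

We claim that $F(x)\le16\mu^2$ forces $x$ to lie within $O(\mu)$ of $\Sigma$. Let $A_\pm=r_\pm-r_0-1/4$. Since $r_\pm+r_0\ge3/4$,
$$4\mu\ge T_\pm(x)=|A_\pm|\,(r_\pm+r_0-1/4)\ge|A_\pm|/2 .$$
Squaring $r_\pm=r_0+1/4+A_\pm$ gives
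$$\mp\tfrac32x_0+\tfrac9{16}=2r_0\big(\tfrac14+A_\pm\big)+\big(\tfrac14+A_\pm\big)^2 .$$
Adding these two equations gives $r_0=1+O(\mu)$. Subtracting them gives $x_0=O(\mu)$. This proves the claim.

Now let $x=(x_0,u)$ be within $O(\mu)$ of $(0,\hat u)\in\Sigma$. For $i\le N_0$, we have $r_i^2-r_0^2=\mu^2\|a_i\|^2-2\mu a_i^Tu$ and $r_i=1+O(\mu\Gamma)$. Proposition 1(iii) yields
$$T_i(x)=2\mu\big(|a_i^T\hat u|+c_i\big)+O(\mu^2\Gamma^2).$$
Choose $\mu$ to be a sufficiently small constant multiple of $\delta/(\Gamma^2N_0)$, up to rational rounding. Then
$$\min\big\{2,\ \sqrt{\Psi^*}-\delta\big\}\le\frac{\sqrt{v^*}}{2\mu}\le\sqrt{\Psi^*}+\delta .$$
Since $2\kappa<4$, the ratio between the resulting bounds on $v^*$ in the two cases of Proposition 6 tends to $\kappa$ as $\delta\to0$. For small $\delta$, an algorithm with ratio $\kappa-\epsilon$ would distinguish the cases, contradicting Fact 1. ∎

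These instances are consistent with the low-noise model of [1]. Any source on $\Sigma$ explains the data with $e_i=0$ and $|n_i|\le\mu\Gamma$, while its reference range equals one.

## V. Conclusion

We have replaced the comparison of two relaxations in [1] by a comparison with the optimal value. The refined SDR has an unbounded ratio. When some NLOS bound is positive, our relaxations of polynomial size achieve the ratio $1+\sqrt{2/\pi}+\epsilon$ in all dimensions, and $1+\epsilon$ in fixed dimension. Under the ETH, the first constant cannot be improved in deterministic polynomial time. It remains open whether a constant ratio is possible with a program about as small as the SOCR, and whether Theorem 2 holds under the weaker assumption $\mathrm P\ne\mathrm{NP}$.

## Appendix A: Proof of Proposition 3

Write $w=r_i-d_i$ and $\nu=\nu_i(x)$. Since $2\nu/\theta\le\theta+\nu^2/\theta^3$, it suffices to prove a relative error of $O(\theta+\nu/\theta+\nu^2/\theta^2)$.

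*Case 1:* $\bar\alpha_i>\theta D$.

Let $\bar\beta=|\bar w_i|+\bar r_0+\rho_i$, so that $\bar\beta\ge\bar\alpha_i$. Let $\Delta=(\nu+3\eta)D$. Parts (i) and (ii) of Proposition 1 give
$$\frac{|T_i(x)-c_i|}{c_i}\le\frac{18(\bar\beta\Delta+\Delta^2)}{\bar\alpha_i\bar\beta}\le18\Big(\frac{\Delta}{\theta D}+\frac{\Delta^2}{\theta^2D^2}\Big),$$
which is of the required order.

*Case 2:* $\bar\alpha_i\le\theta D$.

Here $|\bar w_i-\chi_i\bar r_0|\le\theta D$ and $\rho_i\le\theta D$. Put $\tilde r=d_i+\chi_ir_0$. Then $|\tilde r-\bar r_i|\le2\theta D$, so (6) gives
$$r_i+\tilde r\ge\tilde r\ge\bar r_i/2,\qquad|r_i+\tilde r-2\bar r_i|\le(\nu+2\theta)D .$$
We also have $|w+\chi_ir_0-2\chi_i\bar r_0|\le(\nu+2\theta)D$.

Direct expansion shows that
$$r_i^2-\tilde r^2=(\bar r_i/\bar r_0)\,\ell_i(z),\qquad w^2-r_0^2=(r_i-\tilde r)(w+\chi_ir_0).$$
Therefore
$$|w^2-r_0^2|=|\ell_i(z)|\cdot\frac{|w+\chi_ir_0|}{2\bar r_0}\cdot\frac{2\bar r_i}{r_i+\tilde r}.$$
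Since $\bar r_0,\bar r_i\ge D/2$, each fraction differs from $1$ by $O(\theta+\nu)$. Their product differs from $1$ by $O(\theta+\nu+\nu^2)$.

Finally, $\big||w|-\bar r_0\big|\le(\theta+\nu)D$, so
$$\big|2\rho_i|w|-c_i\big|+\rho_i^2=O(\theta+\nu)\,c_i .$$
Proposition 1(iii) completes the proof. ∎

## Appendix B: Proof of Proposition 6

*Constants.* Choose $k\ge2$ with $\sqrt2\,(0.9)^k\le\delta$. There are an integer $m\ge2$ and a number $\delta'>0$ with the following properties.

(M1) If the moments of a real random variable $W$ up to order $m$ are within $\delta'$ of the standard normal moments, then $\mathbb E|W|\ge\sqrt{2/\pi}-\delta$.

(M2) If a complex random variable $Y$ satisfies $\big|\mathbb E|Y|^{2b}-b!\big|\le\delta'$ whenever $2b\le m$, then $\mathbb E|Y|\le0.9$.

Indeed, the normal and exponential laws are determined by their moments. A sequence of counterexamples with $m\to\infty$ and $\delta'\to0$ would therefore have $W$, respectively $|Y|^2$, converging in distribution to these laws [22, Section 30]. By uniform integrability, $\mathbb E|W|\to\sqrt{2/\pi}$ and $\mathbb E|Y|\to\sqrt\pi/2<0.9$, a contradiction. The constant $\gamma$ will be chosen last, as a function of $k$, $m$ and $\delta'$.

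*Construction.* Let $g^1,\dots,g^k$ be independent copies of a random vector $g\in\mathbb C^n$. For a tensor $X\in(\mathbb C^n)^{\otimes k}$, put
$$Z(X)=\sum_{j_1,\dots,j_k}X_{j_1\cdots j_k}\,g^1_{j_1}\cdots g^k_{j_k},\qquad W(X)=\sqrt2\,\operatorname{Re}Z(X).$$
We take
$$g_j=(2B)^{-1/2}\sum_{b=1}^B(\varepsilon_{jb}+\mathrm i\,\varepsilon'_{jb}),$$
where the $2nB$ signs are uniform and $m$-wise independent. They can be generated from an explicit uniform sample space of size $(nB)^{O(m)}$ [21].

Each moment of $(g,\bar g)$ of degree at most $m$ differs from its standard complex Gaussian value by $O_m(1/B)$. For unit $X$, each moment of $W(X)$ of order at most $m$ is a linear combination of products of $k$ such moments. The absolute values of the coefficients sum to $O_{k,m}(n^{km})$.

Take $B$ to be a large constant times $n^{km}$. Then these moments of $W(X)$ are within $\delta'/2$ of their values for Gaussian $g$. The same holds for $\mathbb E|a^Tg|^{2b}$ when $\|a\|=1$ and $2b\le m$. Second moments agree exactly, so $\mathbb EW(X)^2=1$.

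For $l=2,\dots,k$, let $M_l$ act as $M$ on tensor factors $1$ and $l$, and as the identity on the others. Define
$$\Psi(X)=\mathbb E\big(|W(X)|+1\big)^2+\frac4\gamma\sum_{l=2}^k\|(I-M_l)X\|^2 .$$
Identify $X$ with the real vector $u$ of its real and imaginary parts. Then $\Psi$ is a sum of polynomially many terms $(|a_i^Tu|+c_i)^2$. The sample points give terms with $c_i>0$, and the penalty gives terms with $c_i=0$. On the unit sphere, the first part of $\Psi$ equals $2+2\,\mathbb E|W(X)|$.

*Case 1:* $h_{\rm Sep}(M)=1$.

There are unit vectors $a,b$ with $M(a\otimes b)=a\otimes b$. For $X=a\otimes b\otimes\dots\otimes b$, the penalty vanishes and $Z(X)$ is a product of $k$ independent linear forms. By (M2), $\mathbb E|W(X)|\le\sqrt2\,(0.9)^k\le\delta$. Hence $\Psi(X)\le2+2\delta$.

*Case 2:* $h_{\rm Sep}(M)\le\gamma$.

Let $\|X\|=1$. If the penalty exceeds $4$, then $\Psi(X)>2\kappa$. So assume that $\|(I-M_l)X\|\le\sqrt\gamma$ for all $l$.

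For a nonempty proper subset $S$ of the factors, let $X_S$ be the matrix whose rows are indexed by the factors in $S$ and whose columns are indexed by the others. We claim that
$$\|X_S\|_{\rm op}\le2\sqrt\gamma.\tag{19}$$
Passing to the complement if necessary, assume $1\in S$, and choose $l\notin S$. Let $A$ and $A'$ be unit tensors on $S$ and its complement. The reduced density matrix of $A\otimes A'$ on factors $1$ and $l$ is a product of density matrices, and hence a convex combination of pure product states. Since $M_l^2\preceq M_l$, it follows that $\|M_l(A\otimes A')\|^2\le\gamma$. Thus
$$|\langle A\otimes A',X\rangle|\le\|M_l(A\otimes A')\|+\|(I-M_l)X\|\le2\sqrt\gamma,$$
which proves (19).

Suppose for the moment that $g$ is standard complex Gaussian. Then $\mathbb E[Z^b\bar Z^{b'}]=0$ for $b\ne b'$. By Wick's formula, $\mathbb E|Z|^{2b}$ is a sum over $k$-tuples $(\pi_1,\dots,\pi_k)$ of permutations of $\{1,\dots,b\}$. Each term is a full contraction of $b$ copies of $X$ with $b$ copies of $\bar X$, in which factor $l$ of copy $i$ is paired with factor $l$ of conjugate copy $\pi_l(i)$. The $b!$ tuples with $\pi_1=\dots=\pi_k$ each contribute $1$.

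For any other tuple, there is an $i$ for which $S=\{l:\pi_l(i)=\pi_1(i)\}$ is a proper subset. Contract copy $i$ with conjugate copy $\pi_1(i)$ along $S$. The result has Frobenius norm $\|X_S^*X_S\|\le2\sqrt\gamma$, by (19). Continue by merging two tensors at a time along all their shared indices. The Frobenius norm is submultiplicative under each merger, so the whole term has modulus at most $2\sqrt\gamma$. Therefore
$$\big|\mathbb E|Z|^{2b}-b!\big|\le2(b!)^k\sqrt\gamma .$$

The odd moments of $W$ vanish, and $\mathbb EW^{2b}=2^{-b}\binom{2b}{b}\mathbb E|Z|^{2b}$. Since $2^{-b}\binom{2b}{b}b!=(2b-1)!!$, we can choose $\gamma$ so that all moments of $W$ up to order $m$ are within $\delta'/2$ of the standard normal moments.

Returning to the discrete $g$ costs another $\delta'/2$. Property (M1) now gives
$$\Psi(X)\ge2+2\sqrt{2/\pi}-2\delta=2\kappa-2\delta .$$

Finally, on the unit sphere, $\sqrt\Psi$ is Lipschitz in the data $(a_i,c_i)$. Rounding the data to rationals with inverse-polynomial accuracy therefore changes the bounds in both cases by at most $\delta$. In particular, the entries of $M$ are needed only to such accuracy. ∎
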